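# Tight bounds for hierarchical agglomerative clustering with expensive metrics of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When distances are expensive, hierarchical agglomerative clustering (HAC) can avoid many of them by reasoning on intervals derived from the triangle inequality. We determine how far such savings can go in the worst case. The input consists of $N$ objects of fixed metric dimension $s$, accessed only through their distances. Each merge must be optimal within a factor $1+\varepsilon$, where $\varepsilon$ lies between $1/N$ and a small constant. Algorithms that never err need $\Theta(N\log N+N\min\{N,\varepsilon^{-s}\})$ distance computations, for single-, complete- and average-linkage alike. Allowing a probability of error does not help the first two linkages. For average-linkage it lowers the optimal cost to $\Theta(N\log N+N(\sqrt{\log N}/\varepsilon)^{s/(s+1)})$, where the exponent of $1/\varepsilon$ is below one in every dimension. The same bounds hold for finding the exact dendrogram of datasets on which approximate merges cannot change the outcome. All constants depend on the dimension parameters.

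## 1 Introduction

A standard agglomerative algorithm begins by computing the distances between all couples of its $N$ objects. For objects such as trajectories or long strings, this step can cost more than all the rest. Nanni [14] proposed to enclose the distances in intervals obtained from a few pivots, and to compute a distance only when the intervals cannot decide the next merge. For single- and complete-linkage, he proved a gain of order $k$ when the data consist of $k$ balanced, well separated clusters and the process stops at these clusters. His experiments show the gain falling quickly as the dimension grows, and he left other linkages as future work.

This raises two questions. What is the best that any such method can achieve in a given dimension? And is anything lost by relying on intervals, that is, by demanding certainty about each merge? Some tolerance is needed to make the questions meaningful, since near-ties can force a quadratic cost even in constant dimension. We let each merge be optimal within a factor $1+\varepsilon$. Alternatively, we ask for the exact dendrogram and assume that errors of this size cannot alter it.

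In this work we answer both questions up to constant factors, in both formulations. For fixed dimension $s$ (Definition 1), large $N$, and $1/N\le\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ a small constant, the optimal worst-case expected number of distance computations is $\Theta(N\log N+N\cdot F)$, where $F$ is as follows.

| Linkage | No error allowed | Error probability at most $1/3$ |
|---|---|---|
| single, complete | $\min\{N,\varepsilon^{-s}\}$ | $\min\{N,\varepsilon^{-s}\}$ |
| average | $\min\{N,\varepsilon^{-s}\}$ | $(\sqrt{\log N}/\varepsilon)^{s/(s+1)}$ |

The main result is the last row. For instance, let $s=2$ and $\varepsilon=N^{-1/2}$. Then every error-free extension of interval pruning to average-linkage needs $\Omega(N^2)$ distances on some datasets. With a small probability of error, $\Theta(N^{4/3}\log^{1/3}N)$ are necessary and sufficient.

## 2 Background and related work

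This section fixes the clustering problem and the cost model, and then reviews the closest earlier results.

### 2.1 Hierarchical agglomerative clustering (HAC)

Let $D$ be a dataset of $N$ objects with a metric $d$. A *run* starts from singletons and merges two current clusters at a time, until one is left. Its *dendrogram* is the set of all clusters it forms. The distance between two clusters is the minimum (*single-linkage*), the maximum (*complete-linkage*) or the mean (*average-linkage*) of the distances between their objects. The *height* of a merge is the distance between the two merged clusters.

We measure dimension by packing, in the sense of Assouad. A set is *$r$-separated* if its distinct elements are at distance at least $r$.

**Definition 1 (homogeneity).** *$D$ is $(K,s)$-homogeneous if, for all $0<r\le R$, every $r$-separated subset of a ball of radius $R$ has at most $K(R/r)^s$ elements.*

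Subsets of an $s$-dimensional normed space are $(3^s,s)$-homogeneous, and datasets of doubling dimension $s$ are $(4^s,s)$-homogeneous. Throughout the paper, $s>0$ and $K\ge6$ are fixed, datasets are $(K,s)$-homogeneous, and hidden constants may depend on $K$ and $s$. The ratio between the largest and the smallest distance is unrestricted.

**Definition 2 ($\varepsilon$-run, stability).** *For a given linkage, an $\varepsilon$-run is a run in which each merge has height at most $1+\varepsilon$ times the minimum distance between current clusters. $D$ is $\varepsilon$-stable if all its $\varepsilon$-runs have the same dendrogram.*

On a stable dataset, therefore, any $\varepsilon$-run yields the exact dendrogram.

An algorithm knows $N,K,s,\varepsilon$ and learns about $D$ only by computing object-to-object distances. It may be randomized, it always halts, and it never computes the same distance twice. Its *cost* is the worst-case expected number of distances computed. It is *zero-error* if its output is correct with certainty on every admissible dataset, and *bounded-error* if it is correct with probability at least $2/3$. The methods of [14] are zero-error.

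For nonempty sets $A,B\subseteq D$, possibly overlapping, we always write
$$d(A,B)=\frac1{|A||B|}\sum_{x\in A,\,y\in B}d(x,y),$$
and we identify an object with its singleton. Averaging the triangle inequality gives $d(A,C)\le d(A,B)+d(B,C)$. We say that $A$ is *within $r$* of $B$ if $d(A,B)\le r$.

### 2.2 Related work

Pruning by the triangle inequality has been extended to many proximity problems [2]. In bounded dimension, Har-Peled and Mendel [8] approximate all distances within $1+\varepsilon$ at cost $O(N\log N)+N\varepsilon^{-O(s)}$, which gives approximate runs for all three linkages. They also show that finding all nearest neighbors exactly takes quadratic time. Our Proposition 1 is a form of their upper bound with the exponent made explicit, and we do not regard it as new.

Approximate average-linkage has been studied for high-dimensional vectors, where subsampling of clusters already appears [1], for metrics equipped with a nearest neighbor structure [13], and for explicitly given graphs [6]. To our knowledge, its optimal number of distance computations had not been determined. Bateni et al. [5] use packing properties, and phases based on cluster size, for the centroid and Ward linkages. Laber and Batista [12] bound the mean internal distance of average-linkage clusters. They also show that the diameter can exceed the distance between clusters by an almost logarithmic factor, which is why we work with moments rather than diameters.

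The closest tight bound is due to Höckendorff et al. [9]. They show that a spanning tree of total weight within $1+\varepsilon$ of the minimum takes time $\Theta(N\log N+\min\{N^2,N\varepsilon^{-1}\log(1/\varepsilon)\})$ in doubling metrics. Their guarantee concerns the sum of the single-linkage heights, whereas ours concerns each merge. We borrow their counting by a random subset in Proposition 6. Hiding distances between two separated groups, as our hard datasets do, is a known device that they also use.

Several other ingredients are classical. Correcting a coarse approximation by sampling its error goes back to Bakhvalov's optimal rates for numerical integration [3]. Proposition 3 is a metric version of Pierce's quantization lemma (see [7]), and Proposition 4 uses the stopping argument of John and Nirenberg [10]. Lower bounds of order $N\log N$ are known for reconstructing trees from distances [4, 11], and we include a short proof for our setting.

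## 3 HAC with Sampled Distance Management

Our method keeps the outline of [14]: cheap approximations exclude most couples of clusters, and the others are examined on demand. It differs in giving each cluster its own pivots, and in estimating the error of the pivots by sampling.

### 3.1 Distance approximations

We use the following result of Har-Peled and Mendel [8]. *In a metric of bounded doubling dimension, an always-correct randomized algorithm finds in $O(N\log N)$ expected time a weighted graph on $D$ whose shortest-path metric $d'$ satisfies*
$$d\le d'\le 2d. \tag{1}$$
It applies here because every ball is covered by $2^sK$ balls of half its radius. After this step, all values of $d'$ are available at no cost. By (1), $D$ is $(2^sK,s)$-homogeneous under $d'$.

We also use the *farthest-first order* of a finite metric space, which is the order in which [14] selects pivots. The first object is arbitrary, and each later object $x$ maximizes the distance $\ell(x)$ to its nearest predecessor. The first object has $\ell=\infty$. Since $\ell$ is nonincreasing along the order:

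- $x$ and its predecessors form an $\ell(x)$-separated set;
- for each $r>0$, every object is within $r$ of an object with $\ell>r$.

These facts suffice for all entries of our table but one.

**Proposition 1.** *For $0<\varepsilon\le1$ and each of the three linkages, a zero-error algorithm finds an $\varepsilon$-run at cost $O(N\log N+N\min\{N,\varepsilon^{-s}\})$.*

*Proof.* Put $\eta=\varepsilon/12$ and order $D$ farthest-first under $d'$. For each $x$, compute $d(x,y)$ for all predecessors $y$ with $d'(x,y)\le2\ell(x)/\eta$. By homogeneity there are $O(\min\{N,\varepsilon^{-s}\})$ of them.

Now take any $x\ne y$ and let $r=d'(x,y)$. Choose $x',y'$ with $\ell>\eta r$, at $d'$-distance at most $\eta r$ from $x$ and $y$ respectively. They are distinct and $d'(x',y')\le2r$, so $d(x',y')$ has been computed. It differs from $d(x,y)$ by at most $2\eta r\le\varepsilon d(x,y)/3$.

Minima, maxima and means preserve this relative error. Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$, exact HAC on the approximate values is an $\varepsilon$-run for $d$. □

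### 3.2 Sampled Distance Management

From here until Section 4.3 we consider only average-linkage. Each cluster $A$ comes with a map $\pi_A:A\to A$, chosen in Section 3.3, that sends each object to its *pivot*. We write $b_A(x)=d'(x,\pi_A(x))$, and $\bar b_A$ for the mean of $b_A$ over $A$.

**Couple selection.** The main loop is shown in Figure 1. Let $\mu$ be the true minimum distance between current clusters. By (1) we have $\mu\le u\le2\mu$. Thus every closest couple is a candidate, and every candidate satisfies
$$\mu\le d(A,B)\le4\mu. \tag{2}$$

```
Algorithm: Sampled HAC
Input: a dataset D and a tolerance ε
Output: a run

1. Compute d' and start from singleton clusters;
2. while there are at least two clusters do
3.     u := minimum of d'(A,B) over couples of current clusters;
4.     Call (A,B) a candidate if d'(A,B) ≤ 2u;
5.     foreach candidate with no stored estimate do e(A,B) := SDC(A,B);
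6.     Merge a candidate with the smallest estimate;
```

**Fig. 1.** Average-linkage HAC with sampled distances

**Sampled distance computation.** Moving $x\in A$ and $y\in B$ to their pivots changes their distance by
$$f(x,y)=d(x,y)-d(\pi_A(x),\pi_B(y)),\qquad |f(x,y)|\le b_A(x)+b_B(y).$$
The procedure in Figure 2 computes the mean distance between pivots exactly, and estimates the mean of $f$. Objects far from their pivots are sampled more often.

```
Algorithm: SDC
Input: two clusters A and B
Output: an estimate of d(A,B)

1. Compute all distances between pivots of A and pivots of B;
2. e0 := mean of d(π_A(x), π_B(y)) over (x,y) in A × B;
3. β := (mean of b_A) + (mean of b_B);  if β = 0 then return e0;
4. q := ⌈ 72 β² ln(2N³) / (ε d'(A,B))² ⌉;
5. Draw q independent couples from A × B, choosing (x,y)
   with probability (b_A(x) + b_B(y)) / (β |A| |B|);
6. return e0 + sample mean of β f(x,y) / (b_A(x) + b_B(y));
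```

**Fig. 2.** Sampled Distance Computation (SDC)

**Proposition 2.** *For $0<\varepsilon\le1$, Sampled HAC returns an $\varepsilon$-run with probability at least $1-1/N$.*

*Proof.* Condition on everything before a call of SDC. If $\beta=0$ the result is exact. Otherwise the terms averaged in step 6 are independent, lie in $[-\beta,\beta]$, and have expectation $d(A,B)-e_0$. By Hoeffding's inequality, the error exceeds $a=\varepsilon d'(A,B)/6$ with probability at most $2\exp(-qa^2/2\beta^2)\le N^{-3}$. By (1), $a\le\varepsilon d(A,B)/3$.

Fewer than $N^2$ couples of clusters ever coexist. So, with probability at least $1-1/N$, all estimates have relative error at most $\varepsilon/3$. Since a closest couple is always a candidate, each merge then has height at most $\mu(1+\varepsilon/3)/(1-\varepsilon/3)\le(1+\varepsilon)\mu$. □

### 3.3 Selecting pivots

More pivots make step 1 of SDC more expensive and the sampling cheaper. The two costs balance at about
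$$m=\left\lceil\left(\sqrt{\ln N}/\varepsilon\right)^{s/(s+1)}\right\rceil$$
pivots per cluster. Call $A$ *large* if $|A|>m$. In a cluster that is not large, every object is its own pivot, so $\bar b_A=0$.

For a large cluster, let $\sigma_A^2$ be the minimum over $c\in A$ of the mean of $d'(c,x)^2$ over $x\in A$. We place pivots more sparsely as we move away from a minimizing object $c$.

**Proposition 3.** *For a large cluster $A$, one can choose $O(m)$ pivots with $\bar b_A\le5\sigma_Am^{-1/s}$, using only $d'$.*

*Proof.* Write $\sigma=\sigma_A$. Put $x\in A$ in shell $j$, where $j\ge0$ is the least integer with $d'(c,x)\le2^j\sigma$. Let $r_j=4^j\sigma m^{-1/s}$.

If $2^j\le m^{1/s}$, take as pivots a maximal subset of shell $j$ that is $r_j$-separated under $d'$. Send each object of the shell to the nearest of them. By homogeneity there are at most $2^sKm2^{-js}$ such pivots, and these bounds sum to $O(m)$. If $2^j>m^{1/s}$, send the whole shell to $c$.

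In both cases, an object $x$ of shell $j$ satisfies
$$b_A(x)\le r_j\le m^{-1/s}\left(\sigma+4d'(c,x)^2/\sigma\right).$$
Averaging over $A$ gives the claim. □

## 4 Performance evaluation

We first establish two structural properties of average-linkage clusters and use them to bound the cost of Sampled HAC. We then construct datasets showing that none of our upper bounds can be improved.

### 4.1 The shape of average-linkage clusters

Fix a run. For $x\ne y$, let $h(x,y)$ be the height of the merge that brings $x$ and $y$ together. The *width* of a cluster is $\omega(A)=d(A,A)$. Grouping couples of objects by the merge that joins them gives
$$\omega(A)=\frac1{|A|^2}\sum_{x,y\in A,\ x\ne y}h(x,y). \tag{3}$$
In particular, $\omega(A)$ is at most the largest height of a merge inside $A$. A *center* of $A$ is an object $c\in A$ with $d(c,A)\le\omega(A)$. One exists by averaging.

The width is only a first moment. However, it is bounded on every sub-cluster, and this controls second moments as well.

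**Proposition 4.** *Suppose that all merges inside $A$ have height at most $h$. For every $p\in D$, the variance of $d(p,x)$ over $x\in A$ is at most $13h\,\omega(A)$. For a center $c$ of $A$, the mean of $d(c,x)^2$ is at most $14h\,\omega(A)$.*

*Proof.* For a cluster $X\subseteq A$ of the run, let $g(X)=d(p,X)$, and let $V(X)$ be the variance of $g(x)$ over $x\in X$. Let $V^*$ be the largest of these variances.

Fix $X$. The mean of $|g(x)-g(X)|$ over $X$ is at most $\omega(X)$. Consider the maximal clusters $Y\subseteq X$ with $|g(Y)-g(X)|>2h$. They are disjoint, and together they contain at most a fraction $\omega(X)/2h$ of $X$.

The values of $g$ on two merged clusters differ by at most $h$, and the value on their union lies between them. So maximality gives $|g(Y)-g(X)|\le3h$ for each such $Y$. Every object outside these clusters has $|g(x)-g(X)|\le2h$, because singletons are clusters. Therefore
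$$V(X)\le2h\,\omega(X)+\frac{\omega(X)}{2h}\left(9h^2+V^*\right).$$
Since $\omega(X)\le h$, we get $V^*\le\frac{13}2h^2+\frac12V^*$, that is, $V^*\le13h^2$. Substituting this with $X=A$ proves the first claim. For the second, add $d(c,A)^2\le h\,\omega(A)$. □

Next we bound the number of clusters near a given object. This does not follow directly from homogeneity, since clusters at a large average distance may occupy the same region.

Put
$$\delta=\frac1{32K\cdot14^s},\qquad \varepsilon_0=\min\left\{\delta,\ \frac{2^{1/s}-1}2\right\},$$
and fix an $\varepsilon$-run with $\varepsilon\le\varepsilon_0$. For $t>0$, let $P(t)$ be the partition at the first moment when all distances between distinct current clusters exceed $t$. All merges before that moment have height at most $(1+\varepsilon)t\le2t$. Let $\mathcal A(t)$ be the set of clusters that are current at some moment from $P(t/2)$ to $P(t)$, inclusive. They all have width at most $2t$.

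**Proposition 5.** *For every $R\ge1$ there is a constant $\Delta=\Delta(K,s,R)$ such that, for all $t>0$ and $p\in D$, at most $\Delta$ clusters of $\mathcal A(t)$ are within $Rt$ of $p$.*

*Proof.* We first prove the claim for $P(t)$. Let $M(t)$ be the maximum, over $p$, of the number of clusters of $P(t)$ within $3t$ of $p$. A cluster of $P(t)$ within $Rt$ of $p$ has its center in the ball of radius $(R+2)t$ around $p$. The cluster is thus within $3t$ of an element of a maximal $t$-separated subset of that ball. Hence
$$\bigl|\{A\in P(t):d(p,A)\le Rt\}\bigr|\le K(R+2)^sM(t). \tag{4}$$
To bound $M(t)$, fix $p$ and consider the clusters $A\in P(t)$ within $3t$ of $p$. Call such a cluster *narrow* if $\omega(A)\le(1-\delta)t$, and *wide* otherwise.

*Narrow clusters.* Let $L=488/\delta$. Let $Z$ be a maximal $(\delta t/8)$-separated subset, containing $p$, of the ball of radius $Lt$ around $p$. Then $|Z|\le K(8L/\delta)^s$. Move each object in the ball to its nearest element of $Z$, and each object outside it to $p$.

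By Proposition 4, the mean of $d(p,x)^2$ over $A$ is at most $9t^2+52t^2=61t^2$. An object outside the ball moves by at most $d(p,x)^2/Lt$. So the objects of $A$ move by at most $\delta t/8+61t/L=\delta t/4$ on average.

This turns the uniform distribution on $A$ into a distribution on $Z$. Round its probabilities down to multiples of $\delta/(4L|Z|)$, and call the result the *type* of $A$. The number of possible types is at most a constant $M_0=M_0(K,s)$.

Suppose that distinct narrow clusters $A,B$ have the same type. Their distributions on $Z$ differ by at most $\delta/8L$ in total variation, and $Z$ has diameter at most $2Lt$. Combining this with the two moves, we can couple a uniform $x\in A$ and a uniform $y\in B$ so that $\mathbb E\,d(x,y)\le3\delta t/4$. Then $d(A,B)\le\omega(A)+3\delta t/4<t$, contrary to the definition of $P(t)$. So there are at most $M_0$ narrow clusters.

*Wide clusters.* A wide cluster $A$ is a union of clusters $X_i\in P(t/2)$. Put $w_i=|X_i|/|A|$ and $W=\sum_iw_i^2$. Couples inside one $X_i$ have $h(x,y)\le(1+\varepsilon)t/2$, so (3) gives
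$$(1-\delta)t<\omega(A)\le(1+\varepsilon)t\,(1-W/2).$$
Since $\varepsilon\le\delta$, it follows that $W\le4\delta$.

We have $\sum_iw_i\,d(p,X_i)\le3t$, so the parts within $6t$ of $p$ have total weight at least $1/2$. By the Cauchy–Schwarz inequality, there are at least $1/(4W)\ge1/(16\delta)$ of them. Different wide clusters have different parts. Applying (4) to $P(t/2)$ with $R=12$, the number of wide clusters is at most
$$16\delta\cdot K14^sM(t/2)=M(t/2)/2.$$

We have shown that $M(t)\le M_0+M(t/2)/2$ for all $t$. Since $M$ never exceeds $N$, iterating gives $M(t)\le2M_0$. With (4), this proves the claim for $P(t)$.

Finally, let $A\in\mathcal A(t)$ be within $Rt$ of $p$. Either $A\in P(t/2)$, or $A$ was formed by merging two clusters $X,Y$ that are unions of clusters of $P(t/2)$. In the second case, $d(A,X)$ is a convex combination of $\omega(X)$ and $d(X,Y)$, so it is at most $2t$. Thus $X$ is within $(R+2)t$ of $p$. By averaging, so is some cluster of $P(t/2)$ inside $X$, and the same holds for $Y$. These two clusters determine $A$, as the smallest cluster of the run containing both. By the claim for $P(t/2)$, there are boundedly many possibilities for $A$ in either case. □

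### 4.2 Upper bound

Consider an execution of Sampled HAC that produces an $\varepsilon$-run, with $\varepsilon\le\varepsilon_0$. The minimum distance $\mu$ never decreases, because distances from a new cluster are convex combinations of earlier ones. The *scale* of a call SDC$(A,B)$ is the integer power of two $t$ such that $t/2<\mu\le t$ at the time of the call. By (2),
$$A,B\in\mathcal A(t),\qquad t/2<d(A,B)\le4t. \tag{5}$$
We begin with the distances between pivots.

**Proposition 6.** *In such an execution, the sum of $\min\{|A|,m\}\cdot\min\{|B|,m\}$ over all calls SDC$(A,B)$ is $O(Nm)$.*

*Proof.* Fix a call of scale $t$, and choose $x\in A$ and $y\in B$ independently and uniformly. Centers of $A$ and $B$ are at distance at most $8t$. By Proposition 4, the root mean square of $d(x,y)$ is therefore at most $8t+2\sqrt{56}\,t\le23t$.

By (5), the event $d(x,y)\ge t/4$ contributes at least $t/4$ to $\mathbb E\,d(x,y)$. By Cauchy–Schwarz, its probability is at least $92^{-2}$. Put $\gamma=92^{-2}/2$ and $R=4/\gamma$, and define
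$$\Gamma=\{(x,y)\in A\times B:\ d(x,y)\ge t/4,\ \ d(x,A)\le Rt,\ \ d(y,B)\le Rt\}.$$
By Markov's inequality, each of the last two conditions fails with probability at most $2/R$. Hence $|\Gamma|\ge\gamma|A||B|$.

Say that a set $T\subseteq D$ *hits* the call if it contains both objects of a couple in $\Gamma$. We claim that any $T$ hits $O(|T|)$ calls. Order $T$ farthest-first under $d$, and let $(x,y)\in\Gamma$ with $x,y\in T$. Choose $x',y'\in T$ with $\ell>t/10$, within $t/10$ of $x$ and $y$ respectively. They are distinct, and the later of the two, say $z$, satisfies
$$t/10<\ell(z)\le d(x',y')\le(2R+5)t.$$
Moreover, both $A$ and $B$ are within $(R+5)t$ of $z$. Charge the call to $z$. A given $z$ is charged at $O(1)$ scales, and by Proposition 5 it is charged $O(1)$ times at each. This proves the claim.

Now, as in [9], put each object in $T$ independently with probability $1/m$. Then $T$ meets a given set of at least $k$ objects with probability at least $\frac12\min\{1,k/m\}$. At least $\gamma|A|/2$ objects of $A$ have at least $\gamma|B|/2$ partners each in $\Gamma$. Revealing first $T\cap A$ and then $T\cap B$, we see that $T$ hits the call with probability at least
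$$(\gamma/4)^2\,\min\{|A|,m\}\min\{|B|,m\}/m^2.$$
The expected number of calls hit is $O(\mathbb E|T|)=O(N/m)$, and the proposition follows. □

A large cluster may take part in calls at very many scales. The sampling remains cheap because its cost is proportional to the width of the cluster divided by the scale.

**Proposition 7.** *For $0<\varepsilon\le\varepsilon_0$, Sampled HAC has cost $O\bigl(N\log N+N(\sqrt{\log N}/\varepsilon)^{s/(s+1)}\bigr)$.*

*Proof.* Computing $d'$ costs $O(N\log N)$. By Proposition 2, executions that do not produce an $\varepsilon$-run add at most $N^2/N$ to the expectation. It remains to show that every other execution computes $O(Nm)$ distances inside SDC. For step 1 this follows from Propositions 3 and 6. The latter also bounds the number of calls by $O(Nm)$.

Each sample needs at most one further distance. For a large $A\in\mathcal A(t)$, Proposition 4 and (1) give $\sigma_A^2\le112\,t\,\omega(A)$. Hence $\bar b_A^{\,2}=O(m^{-2/s}t\,\omega(A))$ by Proposition 3. Let $\omega^*(A)$ be $\omega(A)$ if $A$ is large, and $0$ otherwise. Since $d'(A,B)>t/2$ and $\varepsilon^{-2}\ln N\le m^{2+2/s}$, a call of scale $t$ draws
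$$q\le1+O(m^2)\,\frac{\omega^*(A)+\omega^*(B)}t$$
samples.

All partners of $A$ at scale $t$ are within $6t$ of its center, so by Proposition 5 there are $O(1)$ of them. It thus suffices to prove
$$S:=\sum_t\ \sum_{A\in\mathcal A(t),\ |A|>m}\frac{\omega(A)}t=O(N/m),$$
where $t$ ranges over the powers of two. By (3),
$$S=\sum_{x\ne y}\ \sum_{t\ge h(x,y)/2}\frac{h(x,y)}t\sum_{\substack{A\in\mathcal A(t),\ |A|>m\\ x,y\in A}}\frac1{|A|^2}. \tag{6}$$

The clusters in the innermost sum are nested. Consider those with size in $[2^j,2^{j+1})$, and let $A_0$ be the smallest. Each of them satisfies $d(A_0,A)\le(|A|/|A_0|)\,\omega(A)\le4t$, and so is within $6t$ of a center of $A_0$. By Proposition 5 there are $O(1)$ of them for each $j$. The innermost sum is therefore $O(\max\{m,\nu(x,y)\}^{-2})$, where $\nu(x,y)$ is the size of the first cluster containing both $x$ and $y$.

The factors $h(x,y)/t$ in (6) sum to at most $4$ over $t$. For fixed $x$, the $k$-th smallest value of $\nu(x,y)$ is at least $k$. Hence
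$$S=O\Bigl(N\sum_{k\ge1}\max\{m,k\}^{-2}\Bigr)=O(N/m).\qquad\square$$

### 4.3 Lower bounds

We now return to all three linkages, and assume that $N$ is large and $0<\varepsilon\le\varepsilon_0$. In particular, $\varepsilon<1/20$ and $1+\varepsilon<2^{1/s}$. All bounds in this section concern the easier of our two tasks: *to output the dendrogram, under the promise that the dataset is $\varepsilon$-stable*.

**Binary datasets.** Call a set $S$ *isolated* if every distance from an object of $S$ to an object outside $S$ exceeds $(1+\varepsilon)\operatorname{diam}(S)$. An isolated set is a cluster of every $\varepsilon$-run, for each linkage. Indeed, while $S$ is a union of two or more current clusters, the minimum distance is at most $\operatorname{diam}(S)$, so no merge can cross its boundary.

A *binary dataset* is a set of distinct bit strings of equal length. Two strings are at distance $2^{j/s}$, where $j$ is the number of bits left after their longest common prefix. This is an ultrametric. The strings sharing any given prefix form an isolated set. These sets make up a full dendrogram, so the dataset is $\varepsilon$-stable.

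A ball of radius $R$ with more than one object has at most $2^j\le R^s$ objects, where $j$ is the largest integer with $2^{j/s}\le R$. Given $r\le R$, let $i\ge0$ be the least integer with $2^{(i+1)/s}\ge r$. No two strings of an $r$-separated set agree outside their last $i$ bits. So such a subset of the ball has at most $\max\{1,2^{j-i}\}\le2(R/r)^s$ elements. Binary datasets are therefore $(2,s)$-homogeneous.

**Proposition 8.** *For each linkage, every bounded-error algorithm has cost $\Omega(N\log N)$.*

*Proof.* Let $k=\lfloor\frac12\log_2N\rfloor$. Form a binary dataset by giving each object $k$ independent random bits, followed by its index in binary. With probability $1-o(1)$, all $2^k$ prefixes occur. The clusters at depth $k$ of the dendrogram are then the prefix classes.

Thus, with probability at least $0.6$, the output confines the $Nk$ random bits to a list of at most $(2^k)!$ possibilities. By Fano's inequality, the answers received by the algorithm have entropy, given its coins, at least $0.6Nk-k2^k-1$.

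Given the coins and the earlier answers, the random bits are uniform over the solutions of a linear system modulo 2. Answer the next request by comparing the two strings from the left, up to their first difference. Each comparison is either forced or a fair coin toss. So the answer is a function of a geometric variable with parameter $1/2$, and has entropy at most two bits. By the chain rule, the expected number of distances computed is at least $(0.6Nk-k2^k-1)/2=\Omega(N\log N)$. □

**Datasets with hidden merges.** Let $n\le N/3$ be a power of two, and put $\rho=n^{1/s}\ge1$. A *gadget* consists of three copies $X,Y,Z$ of the binary dataset of all strings of length $\log_2n$. Each copy has diameter at most $\rho$. For $x\in X$, $y\in Y$ and $z\in Z$, set
$$d(x,y)=4\rho+\xi_{xy},\qquad d(y,z)=4\rho+\tfrac12,\qquad d(x,z)=6\rho,$$
where the $n^2$ *entries* $\xi_{xy}\in\{0,1\}$ are arbitrary.

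The dataset consists of $G=\lfloor N/3n\rfloor\ge N/6n$ gadgets, each with its own entries, and $N-3nG$ further objects. We call each gadget and each further object a *block*. Give the blocks distinct bit strings of equal length. Objects in different blocks are at $12\rho$ times the binary distance of their blocks.

Let $\theta$ be the minimum, maximum or mean of the entries of a gadget, according to the linkage.

**Proposition 9.** *For any entries, this dataset is a $(6,s)$-homogeneous metric space. If $|\theta-\frac12|>5\rho\varepsilon$ in every gadget, it is $\varepsilon$-stable. Its dendrogram then contains $X\cup Y$ exactly for the gadgets with $\theta<\frac12$.*

*Proof.* Two objects of one copy are at a distance between $1$ and $\rho$. Their distances to an object of another copy in the gadget are at least $4\rho$ and differ by at most $1$. A triangle meeting all three copies has its sides in $[4\rho,6\rho]$. In a triangle meeting several blocks, the two longest sides are equal. So $d$ is a metric.

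Consider an $r$-separated subset of a ball of radius $R\ge r$. It has at most $2(R/r)^s$ objects in any one copy. This holds also when the ball meets the copy but is centered outside it, since then $R$ exceeds the diameter of the copy. So it has at most $6(R/r)^s$ objects in one block.

If the ball meets several blocks, it meets at most $(R/12\rho)^s$ of them. For $r\le6\rho$, each block contributes at most $6(6\rho/r)^s$ objects, and the total is at most $6(R/r)^s$. For $r>6\rho$, each block contributes at most one object, and the bound for binary datasets applies. This proves homogeneity.

The prefix classes within copies, the copies, the gadgets and the prefix classes of blocks are all isolated. The only freedom left in the dendrogram is which two copies of each gadget merge first. That merge has height at least $4\rho$, so all three copies are already complete when it occurs. Their linkage distances are $4\rho+\theta$, $4\rho+\frac12$ and $6\rho$. The smallest is at most $5\rho$, so an $\varepsilon$-run can exceed it by at most $5\rho\varepsilon$. Under the stated condition, it must choose the smallest. □

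For single- and complete-linkage, one entry can decide a merge. For average-linkage, an algorithm that never errs must still rule out a change in most of the entries.

**Proposition 10.** *The cost is $\Omega(N\min\{N,\varepsilon^{-s}\})$ for every bounded-error algorithm for single- or complete-linkage, and for every zero-error algorithm for average-linkage.*

*Proof.* Take the largest power of two $n\le N/3$ with $5\rho\varepsilon<1/4$. Then $Gn^2=\Omega(N\min\{N,\varepsilon^{-s}\})$.

Set all entries to $1$ for single-linkage, and to $0$ for complete-linkage. By Proposition 9 this dataset is stable, and flipping any one entry gives a stable dataset with a different dendrogram. The executions on the two datasets agree until that entry is read. So, on the first dataset, each entry is read with probability at least $1/3$, and the cost is at least $Gn^2/3$.

For average-linkage, set all entries to $0$. Suppose that an execution reads fewer than $n^2/4$ entries of some gadget. Setting the unread entries of that gadget to $1$ gives $\theta>3/4$. This is a stable dataset with a different dendrogram, on which the same execution is possible and is wrong. Hence the cost is at least $Gn^2/4$. □

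It remains to show that sampling cannot be used more efficiently than in Section 3. We take smaller gadgets, whose entries are only slightly biased. The logarithm in the bound arises because all gadgets must be decided correctly at once.

**Proposition 11.** *If $1/N\le\varepsilon\le\varepsilon_0$, every bounded-error algorithm for average-linkage has cost $\Omega\bigl(N(\sqrt{\log N}/\varepsilon)^{s/(s+1)}\bigr)$.*

*Proof.* Let $n$ be the largest power of two with $n^{1+1/s}\le2\sqrt{\ln N}/(5\varepsilon)$. We must prove a bound of $\Omega(Nn)$. If $n<16\sqrt{\ln N}$, it follows from Proposition 8. Otherwise put $\lambda=2\sqrt{\ln N}/n$, so that
$$5\rho\varepsilon\le\lambda\le1/8.$$
Since $\varepsilon\ge1/N$, we have $n\le(N\sqrt{\ln N})^{s/(s+1)}$. Hence $n\le N/3$ and $\ln G=\Omega(\ln N)$.

For $v\in\{-1,1\}^G$, let each entry of gadget $g$ be $1$ independently with probability $\frac12+2\lambda v_g$. Write $\mathbb P_v$ for the resulting distribution of executions. By Hoeffding's inequality, a given $\theta$ differs from its expectation by $\lambda$ or more with probability at most $2e^{-2\lambda^2n^2}=2N^{-8}$.

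So, except with probability $2N^{-7}$, the dataset is stable and its dendrogram reveals $v$. Let $\hat v_g=-1$ if the output contains the cluster $X\cup Y$ of gadget $g$, and $\hat v_g=1$ otherwise. Then $\mathbb P_v(\hat v=v)\ge0.6$ for every $v$.

Let $v^g$ be $v$ with sign $g$ reversed, and let $Q_g$ be the number of entries read in gadget $g$. The Kullback–Leibler divergence between the two possible laws of an entry is
$$4\lambda\ln\frac{1+4\lambda}{1-4\lambda}\le64\lambda^2.$$
The chain rule for divergence, followed by data processing for the event $\hat v=v$, gives
$$64\lambda^2\,\mathbb E_vQ_g\ \ge\ \mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^g})\ \ge\ 0.6\ln\frac1{\mathbb P_{v^g}(\hat v=v)}-\ln2. \tag{7}$$

Average (7) over uniform $v$ and $g$. With $w=v^g$, the probability on the right is $\mathbb P_w(\hat v=w^g)$. For fixed $w$ these $G$ events are disjoint, so the average of this probability is at most $1/G$. By Jensen's inequality, the expected number of entries read, averaged over $v$, is at least
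$$\frac{G\,(0.6\ln G-\ln2)}{64\lambda^2}=\frac{Gn^2\,(0.6\ln G-\ln2)}{256\ln N}=\Omega(Nn).$$
Unstable datasets contribute at most $N^2\cdot2N^{-7}$ to this average. Hence some stable dataset has expected cost $\Omega(Nn)$. □

Propositions 1, 2 and 7 give the upper bounds, and Propositions 8, 10 and 11 match them. We obtain the following:

**Corollary 1.** *Fix $s>0$ and $K\ge6$, and let $N$ be sufficiently large and $1/N\le\varepsilon\le\varepsilon_0(K,s)$. Consider either finding an $\varepsilon$-run of a $(K,s)$-homogeneous dataset, or finding the exact dendrogram of one that is also $\varepsilon$-stable. For zero-error algorithms with any of the three linkages, and for bounded-error algorithms with single- or complete-linkage, the optimal cost is*
$$\Theta\bigl(N\log N+N\min\{N,\varepsilon^{-s}\}\bigr).$$
*For bounded-error algorithms with average-linkage, it is*
$$\Theta\Bigl(N\log N+N\bigl(\sqrt{\log N}/\varepsilon\bigr)^{s/(s+1)}\Bigr).$$

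## 5 Conclusions

We determined the worst-case number of distances needed by three HAC variants in fixed dimension, for tolerances between $1/N$ and a small constant. No error-free method, and so no refinement of interval pruning, can guarantee a gain factor beyond order $\min\{N/\log N,\ 1+N\varepsilon^s\}$ over computing all distances. For single- and complete-linkage this limit persists when errors are allowed. For average-linkage it can be overcome, and pivots corrected by sampling achieve the optimal cost.

Three questions remain open: (i) whether the constant in Proposition 5, which our proof makes doubly exponential in a polynomial of $s$, can be reduced to $2^{O(s)}$; (ii) whether the total running time, which we did not optimize, can match the number of distance computations; and (iii) what the optimal cost is under a promise stronger than homogeneity, since our hard datasets are general metrics and need not be Euclidean.

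## References

1. A. Abboud, V. Cohen-Addad, and H. Houdrouge. Subquadratic high-dimensional hierarchical clustering. In *NeurIPS*, 2019.
2. J. Augustine, S. Shetiya, M. Esfandiari, S. Basu Roy, and G. Das. A generalized approach for reducing expensive distance calls for a broad class of proximity problems. In *SIGMOD*, 2021.
3. N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation in *J. Complexity*, 31(4):502–516, 2015.
4. P. Bastide and C. Groenland. Tight distance query reconstruction for trees and graphs without long induced cycles. *Random Structures & Algorithms*, 2025.
5. M. Bateni, L. Dhulipala, W. Fletcher, K. N. Gowda, D. E. Hershkowitz, R. Jayaram, and J. Łącki. Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047, 2025.
6. L. Dhulipala, D. Eisenstat, J. Łącki, V. Mirrokni, and J. Shi. Hierarchical agglomerative graph clustering in nearly-linear time. In *ICML*, 2021.
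7. S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
8. S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35(5):1148–1184, 2006.
9. J. Höckendorff, F. Hommelsheim, C. Sohler, and D. Yue. Tight bounds for $(1+\epsilon)$-approximation for minimum spanning trees in doubling metrics. arXiv:2607.13284, 2026.
10. F. John and L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.*, 14:415–426, 1961.
11. V. King, L. Zhang, and Y. Zhou. On the complexity of distance-based evolutionary tree reconstruction. In *SODA*, 2003.
12. E. S. Laber and M. Batista. On the cohesion and separability of average-link for hierarchical agglomerative clustering. arXiv:2411.05097, 2024.
13. B. Moseley, S. Vassilvitskii, and Y. Wang. Hierarchical clustering in general metric spaces using approximate nearest neighbors. In *AISTATS*, pages 2440–2448, 2021.
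14. M. Nanni. Hierarchical agglomerative clustering in presence of expensive metrics. Technical report, ISTI-CNR, Pisa.
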